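\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Type}{\mathsf{Type}}
\newcommand{\Hom}{\mathsf{Hom}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\ap}{\mathsf{ap}}
\newcommand{\tpt}{\mathsf{tpt}}
\newcommand{\Sec}{\mathsf{Sec}}
\newcommand{\corec}{\mathsf{corec}}
\newcommand{\coind}{\mathsf{coind}}
\newcommand{\isInd}{\mathsf{isInd}}
\newcommand{\isInit}{\mathsf{isInitAlg}}
\newcommand{\isFinal}{\mathsf{isFinal}}
\newcommand{\isHFinal}{\mathsf{isHFinal}}
\newcommand{\AlgEquiv}{\mathsf{AlgEquiv}}
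\newcommand{\CoEquiv}{\mathsf{CoalgEquiv^H}}
\newcommand{\defeq}{=_{\mathrm{def}}}

\title{Configurations and (Co)algebra Equivalences\\ beyond Polynomial Functors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type-theoretic proof repair moves programs and proofs between two representations of a datatype, guided by a \emph{configuration}. Plante et al.\ showed that configurations for a polynomial functor are equivalences of initial algebras. Their coinductive dual reaches full strength only under a stronger, homotopy-level $\eta$ rule.
We extend both theorems to every endofunctor on indexed families, assuming no coherence between the functor laws, no strict positivity, and no truncation.
With function extensionality alone, inductive configurations are exactly equivalences out of homotopy-initial algebras, and the ordinary $\eta$ rule makes the coalgebra equivalence of a coinductive configuration unique.
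If homotopy coequalizers exist, the ordinary $\eta$ rule implies homotopy-finality. In that case we compute the type of coinductive configurations and show that repair commutes with coinduction.
Finally, given natural numbers and one associativity law for the functor (and coequalizers in the coinductive case), the two sides of a configuration with no uniqueness rule share a homotopy-initial or homotopy-final retract.
None of these results uses univalence.
\end{abstract}

\section{Introduction}

When a datatype in a verified library is replaced, everything written against the old version has to follow. Type-theoretic proof repair~\cite{ringer} automates this work. Its input is a \emph{configuration}, which presents the old and new types through matching constructors, eliminators, and computation rules.

Plante, Paul, Viola, Kavvos, and Ringer~\cite{plante} recently identified what this input is. For a polynomial functor, the type of configurations is equivalent to the type of algebra equivalences with homotopy-initial source~\cite[Theorem 3.11]{plante}. Their coinductive theorem has two tiers~\cite[Theorem 4.24]{plante}. The ordinary $\eta$ rule says that the \emph{function} underlying a corecursive definition is unique. With this rule they obtain maps in both directions between configurations and a weak form of coalgebra equivalence. An equivalence of types, uniqueness of the coalgebra equivalence, and the condition $\mathsf{coind\_ok}$ that repair commutes with coinduction are obtained under a stronger rule, which also makes the \emph{proof} of the corecursive equation unique.

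This paper removes the restriction to polynomials and the need to assume the stronger rule. Its theme is that \textbf{a configuration over any functor determines a unique (co)algebra equivalence}. There are two obstacles. Without uniqueness of identity proofs, composition of homomorphisms for a general functor is not known to be associative, so categorical arguments do not apply as they stand. There is also no ready-made initial algebra or final coalgebra with which to compare a given one. We get past both with a cancellation lemma whose hypothesis concerns only underlying functions.

\subsubsection*{Contributions}
Let $F$ be any endofunctor on indexed families (Definition~\ref{def:functor}).
\begin{itemize}
\item We prove that configurations over $F$ are exactly algebra equivalences with homotopy-initial source (Theorem~\ref{thm:main}). To build one, it suffices to verify the computation rule for the non-dependent recursor (Theorem~\ref{thm:ind}).
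\item We prove that a coinductive configuration over $F$, with the ordinary $\eta$ rule, has a contractible type of coalgebra equivalences (Theorem~\ref{thm:comain}(1)).
\item Assuming coequalizers, we prove that the two tiers have the same coalgebras (Theorem~\ref{thm:final}). We then determine the type of coinductive configurations exactly (Theorem~\ref{thm:comain}(2)) and prove $\mathsf{coind\_ok}$ for all of them (Proposition~\ref{prop:cook}).
\item Assuming natural numbers and an associativity law for $F$, we characterize configurations that have only a recursor and its $\beta$ rule. With coequalizers, the dual holds for corecursors (Theorem~\ref{thm:weak}).
\end{itemize}
The proofs below have not been machine-checked. Section~\ref{sec:related} discusses the special cases that were already known.

\subsection*{Motivation}

Consider a library of labelled trees whose children are unordered. Its functor is
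\[ F\,X \defeq A \times \mathsf{Bag}\,X, \]
where $\mathsf{Bag}\,X$ is the set of finite multisets over $X$. Read inductively, $F$ describes finite trees. Read coinductively, it describes finitely branching processes. In either reading, a proof engineer may want to change the representation.

For inhabited $A$, this functor is not polynomial. Polynomials preserve pullbacks, whereas the distinct bags $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ have the same two projections. Set-level category theory does not apply either, since a generic library cannot assume that $A$ is a set. Our results cover this functor for every $A$.

\subsection*{Type Theory, Notation, and Conventions}

Our \emph{base theory} is intensional Martin-L\"of type theory with function extensionality, judgmental $\eta$ for functions and pairs, and a universe $\Type$. Types that quantify over $\Type$ live one level higher. We write $(a:A)\times B\,a$ for dependent sums, $p\bullet q$ for path composition, and $\tpt$ for transport. We use the standard facts about equivalences, contractibility, and paths in sums~\cite[Chapters 2--4]{hott}. Path induction need not compute judgmentally, so the arguments also apply to cubical path types.

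Fix $I:\Type$. A \emph{carrier} is a family $X:I\to\Type$, and a map $X\to Y$ is a family of functions $X\,i\to Y\,i$. We suppress indices. Composition of maps, written by juxtaposition, is judgmentally associative and unital. For a path $p$ between maps, $k\cdot p$ and $p\cdot k$ denote $\ap\,(k\circ -)\,p$ and $\ap\,(-\circ k)\,p$. We silently use the groupoid laws and the facts that these whiskerings associate and preserve $\bullet$. Whiskering by an equivalence is an equivalence of path types.

We say that \emph{coequalizers exist} if for all $f,g:A\to B$ in $\Type$ there are $E:\Type$, $e:B\to E$, and $\theta:ef=eg$ such that, for every $Z:\Type$,
\[ (E\to Z)\longrightarrow (k:B\to Z)\times(kf=kg),\qquad n\mapsto(ne,\ n\cdot\theta) \]
is an equivalence. Cubical Agda supplies them as higher inductive types. We assume coequalizers and natural numbers only where we say so.

\section{Configurations over a Functor}

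We first state the constructors, eliminator, and computation rule of a configuration without referring to shapes and positions.

\begin{definition}[Functor]\label{def:functor}
A \emph{functor} $F$ assigns a carrier $FX$ to each carrier $X$ and a map $Ff:FX\to FY$ to each $f:X\to Y$, together with paths
\[ u_X:F\,\id_X=\id_{FX},\qquad c_{g,f}:F(gf)=Fg\,Ff. \]
No equations between these paths are required.
\end{definition}

Such functors are often called \emph{wild}. They preserve two-sided inverses, and hence equivalences. Examples include indexed polynomials, finite bags, finite powersets, truncations, the non-strictly-positive functor $X\mapsto((X\to R)\to R)$, and composites of these. From now on we fix a functor $F$.

\begin{definition}[Configuration]\label{def:config}
An \emph{algebra} is a carrier $X$ with a map $\sigma:FX\to X$. For a motive $Q:X\to\Type$, write $X.Q$ for the carrier $(x:X)\times Q\,x$ and $\pi:X.Q\to X$ for its projection. A \emph{method} for $Q$ is a function
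\[ m:(w:F(X.Q))\to Q\,(\sigma\,(F\pi\,w)). \]
For $k:(x:X)\to Q\,x$, put $\bar k\,x\defeq(x,k\,x)$. The functions $k$ that satisfy the $\beta$ law for $m$ form the type
\[ \Sec\,Q\,m\defeq\big(k:(x:X)\to Q\,x\big)\times\Big((v:FX)\to k\,\big(\sigma\,(F\pi\,(F\bar k\,v))\big)=m\,(F\bar k\,v)\Big). \]
An eliminator with its $\beta$ law, an inductive algebra, and a \emph{configuration} are respectively elements of
\begin{align*}
\isInd\,(X,\sigma)&\defeq (Q:X\to\Type)\to(m:\text{method for }Q)\to\Sec\,Q\,m,\\
\mathsf{IndAlg}\,F\,X&\defeq(\sigma:FX\to X)\times\isInd\,(X,\sigma),\\
\mathsf{Config}\,F\,C\,D&\defeq\mathsf{IndAlg}\,F\,C\times\mathsf{IndAlg}\,F\,D.
\end{align*}
\end{definition}

The form of the methods comes from generic fibrational induction~\cite{hj,gjf}.

\begin{example}[W-type Configurations]\label{ex:w}
Let $I$ be the unit type and $FX\defeq(a:A)\times(B\,a\to X)$, with $u$ and $c$ given by $\refl$. An element of $F(X.Q)$ amounts to a shape $a$, children $r:B\,a\to X$, and an inductive hypothesis for each child. Since $F\pi\,(F\bar k\,v)$ reduces to $v$, the $\beta$ law reads $k\,(\sigma\,(a,r))=m\,(a,r,k\circ r)$. After currying and removing unit types, $\mathsf{Config}\,F\,C\,D$ is the type $\mathsf{WTypeConfig}\,A\,B\,C\,D$ of~\cite{plante}.
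\end{example}

\section{Algebraic Foundations without Coherence}

We begin with a criterion for homotopy-initiality that mentions no paths between homomorphisms. We then use it to identify configurations with algebra equivalences.

\subsection{Warming Up to Algebras of a Wild Functor}

\begin{definition}[Homomorphisms, Equivalences, and Initiality]\label{def:hom}
For algebras $(X,\sigma)$ and $(Y,\tau)$, let
\[ \Hom(X,Y)\defeq(h:X\to Y)\times(h\sigma=\tau\,Fh). \]
We call the second component the \emph{witness}. We write $|f|$ for the first component of $f$, and $|\omega|:|f|=|g|$ for that of a path $\omega:f=g$. The identity is $1_X\defeq(\id,(\sigma\cdot u_X)^{-1})$. The composite of $(h,p):\Hom(X,Y)$ with a homomorphism $(k,q)$ into $(Z,\rho)$ is
\begin{equation}\label{eq:comp}
(k,q)\odot(h,p)\defeq\big(kh,\ (k\cdot p)\bullet(q\cdot Fh)\bullet(\rho\cdot c_{k,h})^{-1}\big).
\end{equation}
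The type $\AlgEquiv\,X\,Y$ consists of $f:\Hom(X,Y)$ and $g,g':\Hom(Y,X)$ with paths $g\odot f=1_X$ and $f\odot g'=1_Y$.

An algebra $X$ is \emph{weakly initial} if it is equipped with an element of $\Hom(X,Y)$ for every $Y$, that is, a recursor with its $\beta$ rule. It is \emph{homotopy-initial}, written $\isInit\,X$, if every $\Hom(X,Y)$ is contractible. It is \emph{rigid} if $|t|$ is an equivalence for every $t:\Hom(X,X)$.
\end{definition}

We have no associativity or unit laws for $\odot$. The next lemma takes their place.

\begin{lemma}[Cancellation]\label{lem:cancel}\leavevmode
\begin{enumerate}
\item If $e$ is a homomorphism and $|e|$ is an equivalence, then $f\mapsto f\odot e$ and $f\mapsto e\odot f$ are equivalences. Each also acts as an equivalence on the witnesses over any fixed $|f|$.
\item If $s:\Hom(X,E)$ and $e:\Hom(E,X)$ are such that $|e||s|$ is an equivalence, then $f\mapsto(f\odot e)\odot s$ is an equivalence $\Hom(X,Y)\to\Hom(X,Y)$.
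\end{enumerate}
\end{lemma}
\begin{proof}
A map of dependent sums is an equivalence if it is an equivalence on the base and on each fibre. For (2), write $(e,p_e)$ and $(s,p_s)$ for the two homomorphisms. By~\eqref{eq:comp}, the map sends $(k,q)$ to
\[ \big(kes,\ \alpha_k\bullet(q\cdot(Fe\,Fs))\bullet\alpha'_k\big), \]
where the paths
\[ \alpha_k\defeq(ke\cdot p_s)\bullet(k\cdot p_e\cdot Fs),\qquad
\alpha'_k\defeq(\tau\cdot c_{k,e}\cdot Fs)^{-1}\bullet(\tau\cdot c_{ke,s})^{-1} \]
do not depend on $q$. On the base this is precomposition with the equivalence $es$. On each fibre it is whiskering by $Fe\,Fs$ followed by composition with fixed paths, and $Fe\,Fs=F(es)$ is an equivalence. For (1), formula~\eqref{eq:comp} already has this form, with whiskering by $F|e|$ in the first case and by $|e|$ in the second.
\end{proof}

\begin{lemma}[Equalizing Homomorphisms]\label{lem:eq}
Let $T:\Type$ and $f_t,g_t:\Hom(X,Y)$ for $t:T$. Put $Q\,x\defeq(t:T)\to|f_t|\,x=|g_t|\,x$. Then $E\defeq X.Q$ has an algebra structure for which $\pi$ underlies a homomorphism $e$ with $f_t\odot e=g_t\odot e$ for all $t$.
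\end{lemma}
\begin{proof}
Function extensionality turns the second projection of $E$ into paths $\theta_t:|f_t|\pi=|g_t|\pi$, and makes
\begin{equation}\label{eq:up}
(Z\to E)\longrightarrow(k:Z\to X)\times\big((t:T)\to|f_t|k=|g_t|k\big),\qquad n\mapsto(\pi n,\ \lambda t.\,\theta_t\cdot n)
\end{equation}
an equivalence for every carrier $Z$. This is the only property of $E$ that we use.

For a given $t$, write $f_t=(f,p)$ and $g_t=(g,q)$, and set
\begin{align*}
a_f&\defeq(p\cdot F\pi)\bullet(\tau\cdot c_{f,\pi})^{-1} &&: f\sigma\,F\pi=\tau\,F(f\pi),\\
a_g&\defeq(q\cdot F\pi)\bullet(\tau\cdot c_{g,\pi})^{-1} &&: g\sigma\,F\pi=\tau\,F(g\pi),\\
\kappa_t&\defeq a_f\bullet\ap\,(\lambda k.\,\tau\,Fk)\,\theta_t\bullet a_g^{-1} &&: f\sigma\,F\pi=g\sigma\,F\pi.
\end{align*}
Let $\varepsilon:FE\to E$ be a preimage of $(\sigma\,F\pi,\kappa)$ under~\eqref{eq:up}. The resulting path of pairs consists of $r:\pi\varepsilon=\sigma\,F\pi$ and, for each $t$, an equation
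\[ (\theta_t\cdot\varepsilon)\bullet(g\cdot r)=(f\cdot r)\bullet\kappa_t. \]
Put $e\defeq(\pi,r)$. Composing the last equation with $a_g$ gives
\[ (\theta_t\cdot\varepsilon)\bullet\big((g\cdot r)\bullet a_g\big)=\big((f\cdot r)\bullet a_f\big)\bullet\ap\,(\lambda k.\,\tau\,Fk)\,\theta_t. \]
The two terms in large parentheses are the witnesses of $g_t\odot e$ and $f_t\odot e$. So this is exactly the condition for $\theta_t$ to extend to a path $f_t\odot e=g_t\odot e$.
\end{proof}

\begin{proposition}[Rigidity Criterion]\label{prop:rigid}
A weakly initial, rigid algebra is homotopy-initial.
\end{proposition}
\begin{proof}
Let $f,g:\Hom(X,Y)$. Lemma~\ref{lem:eq} gives $e:\Hom(E,X)$ with $f\odot e=g\odot e$, and weak initiality gives $s:\Hom(X,E)$. Thus $(f\odot e)\odot s=(g\odot e)\odot s$. Rigidity applied to $e\odot s$ shows that $|e||s|$ is an equivalence, so $f=g$ by Lemma~\ref{lem:cancel}(2). Hence $\Hom(X,Y)$ is a proposition, and it is inhabited.
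\end{proof}

\subsection{Connecting General Configurations and Algebras}

\begin{theorem}[Induction is Homotopy-Initiality]\label{thm:ind}
In the base theory, for any functor $F$ and algebra $(X,\sigma)$, the following are logically equivalent.
\begin{enumerate}
\item[(a)] $X$ is homotopy-initial.
\item[(b)] $X$ has an eliminator with its $\beta$ law.
\item[(c)] $X$ is weakly initial, and every method for a motive $Q$ yields a function $(x:X)\to Q\,x$, with no $\beta$ law required.
\item[(d)] $X$ is weakly initial, and $|f|=|g|$ for all $Y$ and all $f,g:\Hom(X,Y)$.
\item[(e)] $X$ is weakly initial and rigid.
\end{enumerate}
When they hold, every $\Sec\,Q\,m$ is contractible. Moreover $\isInd\,X\simeq\isInit\,X$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Given $Q$ and $m$, make $X.Q$ an algebra by $\mu\,w\defeq(\sigma\,(F\pi\,w),\,m\,w)$. A map $g:X\to X.Q$ is a pair of $h:X\to X$ and $k:(x:X)\to Q\,(h\,x)$. By function extensionality, a witness $g\sigma=\mu\,Fg$ amounts to a path $p':h\sigma=\sigma\,F\pi\,Fg$ together with an element of
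\[ W(h,k,p')\defeq(v:FX)\to\tpt\,Q\,(p'\,v)\,(k\,(\sigma\,v))=m\,(Fg\,v), \]
where $p'\,v$ is $p'$ evaluated at $v$. The map $p\mapsto p\bullet(\sigma\cdot c_{\pi,g})$ is an equivalence from witnesses for $h$ to such paths $p'$. Therefore
\[ \Hom(X,X.Q)\simeq\big((h,p):\Hom(X,X)\big)\times\big(k:(x:X)\to Q\,(h\,x)\big)\times W\big(h,k,p\bullet(\sigma\cdot c_{\pi,g})\big). \]
Both types of homomorphisms are contractible, so the fibre over $1_X$ is contractible. In that fibre $g$ is $\bar k$. The action of $k$ on the path $p'\,v$ identifies $\tpt\,Q\,(p'\,v)\,(k\,(\sigma\,v))$ with $k\,(\sigma\,(F\pi\,(F\bar k\,v)))$. So the fibre is equivalent to $\Sec\,Q\,m$, which is thus contractible.

(b)$\Rightarrow$(c). Only weak initiality needs proof. Given $(Y,\tau)$, take the constant motive $Y$ and the method $\tau\,F\mathsf{snd}$. We obtain $k:X\to Y$ with $k\sigma\,F\pi\,F\bar k=\tau\,F\mathsf{snd}\,F\bar k$. The functor laws turn this into $k\sigma=\tau\,Fk$.

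(c)$\Rightarrow$(d). Apply Lemma~\ref{lem:eq} to the single pair $f,g$, obtaining $Q$, $\varepsilon$, and $r:\pi\varepsilon=\sigma\,F\pi$. Then $w\mapsto\tpt\,Q\,(r\,w)\,(\mathsf{snd}\,(\varepsilon\,w))$ is a method for $Q$. Hence $|f|\,x=|g|\,x$ for all $x$.

(d)$\Rightarrow$(e). For $t:\Hom(X,X)$ we have $|t|=|1_X|=\id$.

(e)$\Rightarrow$(a) is Proposition~\ref{prop:rigid}.

Finally, if $\isInd\,X$ is inhabited then (a) holds, so $\isInd\,X$ is a product of contractible types. It is therefore a proposition. So is $\isInit\,X$, and logically equivalent propositions are equivalent.
\end{proof}

\begin{theorem}[Configurations over Any Functor are Unique Algebra Equivalences]\label{thm:main}
In the base theory, for any functor $F$ and carriers $C,D$,
\begin{align*}
\mathsf{Config}\,F\,C\,D\simeq{}&(\sigma_C:FC\to C)\times(\sigma_D:FD\to D)\\
&\times\AlgEquiv\,(C,\sigma_C)\,(D,\sigma_D)\times\isInit\,(C,\sigma_C).
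\end{align*}
The type of algebra equivalences between the two sides of a configuration is contractible.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ind}, a configuration amounts to $\sigma_C$, $\sigma_D$, and proofs that both algebras are homotopy-initial. Fix the structure maps and assume that $C$ is homotopy-initial. An algebra equivalence $C\to D$ gives $\Hom(D,Y)\simeq\Hom(C,Y)$ by Lemma~\ref{lem:cancel}(1), so it implies $\isInit\,D$. Conversely, if $D$ is homotopy-initial, then every component of $\AlgEquiv\,C\,D$ ranges over a contractible type, so this type is contractible. Hence $\AlgEquiv\,C\,D$ and $\isInit\,D$ are equivalent propositions.
\end{proof}

By Example~\ref{ex:w}, the non-indexed polynomial case is~\cite[Theorem 3.11]{plante}. The correctness conditions of repair also extend. Let $\varphi:C\to D$ underlie the unique homomorphism. Its witness is $\mathsf{constr\_ok}$, and the $\beta$ laws are $\mathsf{iota\_ok}$. The remaining condition is $\mathsf{elim\_ok}$.

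\begin{proposition}[Correctness of Elimination]
Fix a configuration, a motive $Q$ on $D$, and a method $m$. There is a transported method $\varphi^*m$ for $Q\circ\varphi$ such that the eliminators satisfy $\mathsf{ind}_C\,(Q\circ\varphi)\,(\varphi^*m)\,x=\mathsf{ind}_D\,Q\,m\,(\varphi\,x)$.
\end{proposition}
\begin{proof}
Define $\varphi^+:C.(Q\circ\varphi)\to D.Q$ by $\varphi^+(x,y)\defeq(\varphi\,x,y)$. Since $\pi\varphi^+=\varphi\pi$, the functor laws and the witness of $\varphi$ give paths
\[ \rho_w:\sigma_D\,(F\pi\,(F\varphi^+\,w))=\varphi\,(\sigma_C\,(F\pi\,w)). \]
Put $\varphi^*m\,w\defeq\tpt\,Q\,\rho_w\,(m\,(F\varphi^+\,w))$. Let $k\defeq\mathsf{ind}_D\,Q\,m$ and $w\defeq F(\overline{k\varphi})\,v$. Then $F\varphi^+\,w=F\bar k\,(F\varphi\,v)$, so the $\beta$ law for $k$ gives $m\,(F\varphi^+\,w)=k\,(\sigma_D\,(F\pi\,(F\varphi^+\,w)))$. The action of $k$ on $\rho_w$ now gives $\varphi^*m\,w=k\,(\varphi\,(\sigma_C\,(F\pi\,w)))$. Thus $k\varphi$ satisfies the $\beta$ law for $\varphi^*m$, and $\Sec\,(Q\circ\varphi)\,(\varphi^*m)$ is contractible.
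\end{proof}

\section{Dualizing Repair: Finality and Homotopy-Finality}

The rigidity criterion dualizes, with coequalizers in place of equalizers. Uniqueness of the repair equivalence has a separate proof that stays within the base theory.

\subsection{Warming Up to Coalgebras of a Wild Functor}

A \emph{coalgebra} is a carrier $X$ with a map $\gamma:X\to FX$. In this section, a homomorphism $(X,\gamma)\to(Y,\delta)$ is a map $h$ with a witness $\delta h=Fh\,\gamma$. Composition is
\[ (k,q)\odot(h,p)\defeq\big(kh,\ (q\cdot h)\bullet(Fk\cdot p)\bullet(c_{k,h}\cdot\gamma)^{-1}\big). \]
Reversing all maps in Definition~\ref{def:hom} gives the identity homomorphism, the type $\CoEquiv\,X\,Y$, and the notions of \emph{weakly final}, \emph{homotopy-final} ($\isHFinal$), and \emph{rigid} coalgebra. The inverse laws in $\CoEquiv$ are paths of homomorphisms, so it is the stronger of the two notions of equivalence in~\cite{plante}.

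\begin{lemma}[Duality]\label{lem:dual}
The dual of Lemma~\ref{lem:cancel} holds in the base theory. If coequalizers exist, then:
\begin{enumerate}
\item for any $T:\Type$ and $f_t,g_t:\Hom(Y,X)$, there is $e:\Hom(X,E)$ with $e\odot f_t=e\odot g_t$ for all $t:T$;
\item a weakly final, rigid coalgebra is homotopy-final.
\end{enumerate}
\end{lemma}
\begin{proof}
The proofs of Lemmas~\ref{lem:cancel} and~\ref{lem:eq} and Proposition~\ref{prop:rigid} use composition of maps, whiskering, the functor laws, and the universal property~\eqref{eq:up}. The first three are symmetric under reversal of maps, since composition is judgmentally associative and unital. For the last, let $E\,i$ be the coequalizer of the functions $T\times Y\,i\to X\,i$ sending $(t,y)$ to $|f_t|\,y$ and to $|g_t|\,y$. By function extensionality and currying, its universal property is~\eqref{eq:up} with the maps reversed.
\end{proof}

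\begin{definition}[Bisimulation]
For a relation $R:X\to X\to\Type$, let $\widehat R\defeq(x\,y:X)\times R\,x\,y$, with projections $\pi_1,\pi_2:\widehat R\to X$. A \emph{bisimulation} on a coalgebra $X$ is a relation $R$, a coalgebra structure on $\widehat R$, and witnesses that make $\pi_1$ and $\pi_2$ homomorphisms.
\end{definition}

For a polynomial functor, this is the span through which Plante et al.\ derive coinduction~\cite[Proposition 4.10]{plante}, following Rutten~\cite{rutten}.

\begin{lemma}[Spans Give Bisimulations]\label{lem:span}
Let $f_1,f_2:\Hom(Y,X)$. Let $S$ be a relation on $X$, and $\iota:Y\to\widehat S$ an equivalence with $\pi_j\iota$ judgmentally equal to $|f_j|$ for $j=1,2$. There is a unique way to make $S$ a bisimulation and $\iota$ a homomorphism while identifying the witness of $\pi_j\odot\iota$ with that of $f_j$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the structure map of $Y$. A structure on $\widehat S$ with a witness for $\iota$ is a point in the fibre of the equivalence $-\circ\iota$ over $F\iota\,\gamma$, so there is exactly one. By the dual of Lemma~\ref{lem:cancel}(1), $-\odot\iota$ is then an equivalence from witnesses for $\pi_j$ to witnesses for $|f_j|$.
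\end{proof}

\subsection{Coinductive Configurations over a Functor}

\begin{definition}[Coinductive Configuration]
A \emph{finality structure} on a coalgebra $X$ gives, for each coalgebra $Y$,
\[ \corec\,Y:\Hom(Y,X)\qquad\text{and}\qquad\eta:(f:\Hom(Y,X))\to|f|=|\corec\,Y|. \]
The witness of $\corec\,Y$ is the $\beta$ rule. We write $\isFinal\,X$ for the type of these structures, and set
\[ \mathsf{CoConfig}\,F\,C\,D\defeq(\gamma_C:C\to FC)\times(\gamma_D:D\to FD)\times\isFinal\,(C,\gamma_C)\times\isFinal\,(D,\gamma_D). \]
A finality structure is \emph{normal} when it is equipped with paths $\eta\,(\corec\,Y)=\refl$ for all $Y$. A configuration is normal when both of its sides are.

For a bisimulation $R$ and $r:R\,x\,y$, the path $\coind\,r:x=y$ is obtained by evaluating $\eta\,\pi_1\bullet(\eta\,\pi_2)^{-1}$ at $(x,y,r)$.
\end{definition}

For polynomial $F$, these are the ordinary M-type configurations of~\cite{plante}, up to currying and the orientation of paths. Although $\eta$ does not mention witnesses, it constrains them, because it applies to all structure maps on a carrier at once.

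\begin{proposition}[Uniqueness of Invertible Homomorphisms]\label{prop:unique}
In the base theory, let $(X,\xi)$ have a finality structure, and let $Z$ be a coalgebra such that $|\corec\,Z|$ is an equivalence. Then $\Hom(Z,X)$ is contractible.
\end{proposition}
\begin{proof}
Keep the carrier $Z$ fixed and let its structure map vary. Write $h_\gamma$ for $\corec\,(Z,\gamma)$, and define
\[ S\defeq(\gamma:Z\to FZ)\times\mathsf{isEquiv}\,|h_\gamma|,\qquad T\defeq(\gamma:S)\times\Hom((Z,\gamma),X). \]
The projection $p:T\to S$ has the section $s\,\gamma\defeq(\gamma,h_\gamma)$.

For $h:\Hom((Z,\gamma),X)$, the rule $\eta$ shows that $|h|$ is an equivalence if and only if $|h_\gamma|$ is. Both conditions are propositions, so reordering components gives
\[ T\simeq(k:Z\simeq X)\times\big((\gamma:Z\to FZ)\times(\xi k=Fk\,\gamma)\big). \]
The inner sum is contractible, since $Fk\circ-$ is an equivalence. Hence the map $v:T\to(Z\simeq X)$ given by $v\,(\gamma,h)\defeq|h|$ is an equivalence.

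The rule $\eta$ also gives $v\,t=v\,(s\,(p\,t))$ for every $t:T$. Cancelling $v$ yields $t=s\,(p\,t)$. So $s$ is a two-sided inverse of $p$, and the fibres of $p$ are contractible. The type $\Hom(Z,X)$ is one of them.
\end{proof}

For arbitrary source coalgebras we use the rigidity criterion.

\begin{theorem}[Final Coalgebras are Homotopy-Final]\label{thm:final}
Assume that coequalizers exist. For any functor $F$ and coalgebra $X$, the following are logically equivalent.
\begin{enumerate}
\item[(a)] $X$ is homotopy-final.
\item[(b)] $X$ has a finality structure.
\item[(c)] $X$ is weakly final, and $R\,x\,y\to x=y$ for every bisimulation $R$ on $X$ and all $x,y$.
\item[(d)] $X$ is weakly final and rigid.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a)$\Rightarrow$(b), project the contraction to underlying maps. For (b)$\Rightarrow$(c), use $\coind$. For (c)$\Rightarrow$(d), let $t:\Hom(X,X)$ and put $S\,x\,y\defeq(|t|\,x=y)$. The map $x\mapsto(x,|t|\,x,\refl)$ is an equivalence $X\to\widehat S$. Lemma~\ref{lem:span}, applied to $1_X$ and $t$, makes $S$ a bisimulation. Hence $x=|t|\,x$ for all $x$. Finally, (d)$\Rightarrow$(a) is Lemma~\ref{lem:dual}(2).
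\end{proof}

\subsection{Connecting General Configurations and Coalgebras}

The following type will measure the freedom left in choosing $\eta$:
\[ \Lambda\,X\defeq(Y:\text{coalgebra})\to(h:\Hom(Y,X))\to|h|=|h|. \]

\begin{theorem}[Coinductive Configurations over Any Functor Determine Unique Coalgebra Equivalences]\label{thm:comain}
Let $F$ be any functor and $C,D$ carriers. Below, $\gamma_C$ and $\gamma_D$ range over structure maps on $C$ and $D$.
\begin{enumerate}
\item In the base theory, the type $\CoEquiv\,C\,D$ is contractible for the two sides of any coinductive configuration, and there are maps in both directions
\[ \mathsf{CoConfig}\,F\,C\,D\longleftrightarrow(\gamma_C,\gamma_D)\times\CoEquiv\,C\,D\times\isFinal\,C. \]
\item If coequalizers exist, then
\[ \mathsf{CoConfig}\,F\,C\,D\simeq(\gamma_C,\gamma_D)\times\CoEquiv\,C\,D\times\isHFinal\,C\times\Lambda\,C\times\Lambda\,D, \]
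and the type of normal configurations is equivalent to
\[ (\gamma_C,\gamma_D)\times\CoEquiv\,C\,D\times\isHFinal\,C. \]
Every configuration can be made normal without changing its structure maps, corecursors, $\beta$ rules, or the paths produced by $\coind$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By $\eta$, every endomorphism of $C$ or of $D$ has underlying map equal to the identity. Hence the corecursors $C\to D$ and $D\to C$ have mutually inverse underlying maps. Proposition~\ref{prop:unique} now shows that $\Hom(C,C)$, $\Hom(C,D)$, $\Hom(D,C)$, and $\Hom(D,D)$ are contractible. So $\CoEquiv\,C\,D$ is contractible, which also gives the forward map.

Conversely, a coalgebra equivalence $\varphi$ induces an equivalence $\varphi\odot-:\Hom(Y,C)\to\Hom(Y,D)$, which acts on underlying maps by composition with $|\varphi|$. If $C$ has a finality structure, it follows that $\Hom(Y,D)$ is inhabited and that all of its elements have the same underlying map.

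(2) By Theorem~\ref{thm:final}, $\isFinal\,X$ implies the proposition $\isHFinal\,X$. Assume the latter, and let $h_Y$ be the centre of $\Hom(Y,X)$. Contracting this type gives
\begin{align*}
(h:\Hom(Y,X))\times\big((f:\Hom(Y,X))\to|f|=|h|\big)&\simeq\big(|h_Y|=|h_Y|\big)\\
&\simeq\big((h:\Hom(Y,X))\to|h|=|h|\big).
\end{align*}
Taking the product over $Y$, we obtain $\isFinal\,X\simeq\isHFinal\,X\times\Lambda\,X$. With the normality path included, the same contraction gives $(\ell:|h_Y|=|h_Y|)\times(\ell=\refl)$, which is contractible. So the type of normal finality structures is equivalent to $\isHFinal\,X$. As in the proof of Theorem~\ref{thm:main}, if $C$ is homotopy-final then $\isHFinal\,D\simeq\CoEquiv\,C\,D$. This proves both formulas.

To normalize, replace $\eta\,f$ by $\eta\,f\bullet(\eta\,(\corec\,Y))^{-1}$. The added loop cancels in $\eta\,\pi_1\bullet(\eta\,\pi_2)^{-1}$.
\end{proof}

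\begin{example}[The Factors $\Lambda$ Can Be Nontrivial]
For this example only, assume univalence and the circle $S^1$. Let $F$ be constant at $S^1$ and let $X\defeq(S^1,\id)$. Each $\Hom(Y,X)$ is a singleton type, so $X$ is homotopy-final. There is $\omega:(x:S^1)\to x=x$ that differs from $\lambda x.\,\refl$~\cite[Lemma 6.4.2]{hott}. Restricting $\omega$ along each $|h|$ defines an element of $\Lambda\,X$, and its value at $1_X$ distinguishes it from the trivial one. Thus forgetting the factors $\Lambda$ need not be an equivalence, even for a polynomial.
\end{example}

We turn to the correctness conditions. Let $\varphi:\Hom(C,D)$ be the repair map of a configuration, and let $R$ be a bisimulation on $C$. Choose any relation $S$ on $D$ with equivalences
\[ \varphi_*:R\,x\,y\simeq S\,(|\varphi|\,x)\,(|\varphi|\,y), \]
for example the pullback of $R$ along the inverse of $|\varphi|$. They induce an equivalence $\iota:\widehat R\to\widehat S$. Applying Lemma~\ref{lem:span} to $\varphi\odot\pi_1$ and $\varphi\odot\pi_2$ makes $S$ a bisimulation, the \emph{transport} of $R$.

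\begin{proposition}[Coinductive Correctness Conditions]\label{prop:cook}
Every coinductive configuration satisfies $\mathsf{destr\_ok}$, $\mathsf{iota\_ok}$, and $\mathsf{corec\_ok}$: the repair map commutes with the destructors, the corecursors satisfy $\beta$, and $|\varphi|\,|\corec_C\,Y|=|\corec_D\,Y|$. If coequalizers exist, it also satisfies $\mathsf{coind\_ok}$:
\[ \ap\,|\varphi|\,(\coind_C\,r)=\coind_D\,(\varphi_*\,r)\qquad\text{for all }r:R\,x\,y. \]
\end{proposition}
\begin{proof}
The first three conditions are the witness of $\varphi$, the witnesses of the corecursors, and $\eta_D\,(\varphi\odot\corec_C\,Y)$.

For the fourth, path induction shows that every path $\omega:f=g$ of homomorphisms into $C$ or $D$ satisfies $\eta\,f\bullet(\eta\,g)^{-1}=|\omega|$. By Theorem~\ref{thm:final} there are paths $\omega_R:\pi_1=\pi_2$ in $\Hom(\widehat R,C)$ and $\omega_S:\pi_1=\pi_2$ in $\Hom(\widehat S,D)$. So $\coind_C$ and $\coind_D$ are given by evaluating $|\omega_R|$ and $|\omega_S|$.

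Lemma~\ref{lem:span} provides $\nu_j:\pi_j\odot\iota=\varphi\odot\pi_j$ with $|\nu_j|=\refl$. Since $\Hom(\widehat R,D)$ is contractible,
\[ \nu_1\bullet\ap\,(\varphi\odot-)\,\omega_R=\ap\,(-\odot\iota)\,\omega_S\bullet\nu_2. \]
On underlying maps this reads $|\varphi|\cdot|\omega_R|=|\omega_S|\cdot\iota$. Evaluate it at $(x,y,r)$.
\end{proof}

In~\cite[Proposition 4.19]{plante}, the condition $\mathsf{coind\_ok}$ is proved for polynomial signatures under the stronger $\eta$ rule. Proposition~\ref{prop:cook} applies to the ordinary $\eta$ rules as supplied, which may have been chosen independently on $C$ and $D$.

\begin{remark}\label{rem:known}
Coequalizers enter this section only through Lemma~\ref{lem:dual}(1). If $F$ is already known to have a homotopy-final coalgebra, the unique homomorphism into it serves as $e$. All results of this section about $F$ then hold in the base theory.
\end{remark}

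\section{Repair without Uniqueness Rules}

A proof assistant may provide a corecursor without any $\eta$ rule. We therefore consider \emph{weak configurations}, which are pairs of weakly initial algebra structures on $C$ and $D$, and \emph{weak coinductive configurations}, which are pairs of weakly final coalgebra structures. Their carriers need not be equivalent: for the functor constant at the unit type, every pointed type is weakly initial and weakly final. We show that they share a retract with the full universal property.

\begin{definition}[Associative Functor]
A functor is \emph{associative} if, for all composable maps $f,g,h$,
\[ c_{h,gf}\bullet(Fh\cdot c_{g,f})=c_{hg,f}\bullet(c_{h,g}\cdot Ff). \]
\end{definition}

This holds when $c$ is $\refl$, when $F$ takes values in sets, and componentwise for $A\times\mathsf{Bag}\,(-)$. The next computation appears for coalgebras in the proof of~\cite[Theorem 2.1]{gsv}.

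\begin{lemma}[Associativity]\label{lem:assoc}
If $F$ is associative, there are paths $\alpha:(h\odot g)\odot f=h\odot(g\odot f)$ with $|\alpha|=\refl$.
\end{lemma}
\begin{proof}
Write $(f,p)$, $(g,q)$, and $(h,r)$ for the homomorphisms, and $\rho$ for the structure map of the last codomain. Let $w\defeq(hg\cdot p)\bullet(h\cdot q\cdot Ff)\bullet(r\cdot(Fg\,Ff))$. By~\eqref{eq:comp}, the witness on the left is $w\bullet(\rho\cdot(c_{hg,f}\bullet(c_{h,g}\cdot Ff)))^{-1}$. After interchanging $r$ with $c_{g,f}^{-1}$, the witness on the right is $w\bullet(\rho\cdot(c_{h,gf}\bullet(Fh\cdot c_{g,f})))^{-1}$. These agree by hypothesis.
\end{proof}

We use Shulman's splitting theorem~\cite[Theorem 5.3]{shulman}, which assumes natural numbers and function extensionality. \emph{If $d:A\to A$ has $N:(x:A)\to d\,(d\,x)=d\,x$ with $\ap\,d\,(N\,x)=N\,(d\,x)$ for all $x$, then there are a type $L$ and maps $j:L\to A$ and $r:A\to L$ with $rj=\id$ and $jr=d$.} The type $L$ is a sequential limit of copies of $A$, so it lies in the same universe. We apply the theorem at each index.

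\begin{theorem}[Weak Configurations Share a Universal Retract]\label{thm:weak}
Assume natural numbers, and let $F$ be associative.
\begin{enumerate}
\item Two algebras $C,D$ form a weak configuration if and only if some homotopy-initial algebra $L$ is a retract of both. The inclusions $j_C,j_D$ of $L$ satisfy $\varphi\odot j_C=j_D$ for every $\varphi:\Hom(C,D)$.
\item Assume also that coequalizers exist. Two coalgebras $C,D$ form a weak coinductive configuration if and only if some homotopy-final coalgebra $M$ is a retract of both. The retractions $r_C,r_D$ onto $M$ satisfy $r_D\odot\varphi=r_C$ for every $\varphi:\Hom(C,D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (1) first. An algebra with a homomorphism into a homotopy-initial $L$ is weakly initial. Conversely, such an $L$ is a retract of every weakly initial algebra, and the stated equation holds, because the types of homomorphisms out of $L$ are contractible. It remains to construct $L$ from a weakly initial algebra $(C,\sigma)$.

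\smallskip\noindent\emph{Part 1: An absorbing endomorphism.}
The type $H\defeq\Hom(C,C)$ lies in $\Type$. Lemma~\ref{lem:eq} with $T\defeq H\times H$ gives $e:\Hom(E,C)$ such that $t\odot e=t'\odot e$ for all $t,t':H$. Choose $s:\Hom(C,E)$ by weak initiality, and put $a\defeq e\odot s$ and $b\defeq a\odot a$. By Lemma~\ref{lem:assoc}, $t\odot a=t'\odot a$ for all $t,t'$. Hence
\begin{equation}\label{eq:absorb}
t\odot b=(t\odot a)\odot a=a\odot a=b\qquad\text{for all }t:H.
\end{equation}

\smallskip\noindent\emph{Part 2: Splitting its underlying map.}
Let $J:b\odot b=b$ be an instance of~\eqref{eq:absorb}. The paths
\[ \ap\,(-\odot b)\,J\qquad\text{and}\qquad\alpha\bullet\ap\,(b\odot-)\,J \]
both run from $(b\odot b)\odot b$ to $b\odot b$. By~\eqref{eq:absorb}, the function $-\odot b$ is homotopic to a constant, so it sends parallel paths to equal paths. Apply it to these two paths and pass to underlying maps, now writing $b$ for $|b|$. We get $|J|\cdot b^2=b\cdot|J|\cdot b$.

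Thus $K\defeq|J|\cdot b:b^3=b^2$ satisfies $K\cdot b=b\cdot K$. Put $d\defeq b^2$ and $N\defeq(K\cdot b)\bullet K:dd=d$. Then
\[ d\cdot N=(b^2\cdot K\cdot b)\bullet(b^2\cdot K)=(K\cdot b^3)\bullet(K\cdot b^2)=N\cdot d. \]
Pointwise, this is the hypothesis of the splitting theorem. We obtain $j:L\to C$ and $r:C\to L$ with $rj=\id$ and $jr=d=b$. In particular $bj=j$ and $rb=r$.

\smallskip\noindent\emph{Part 3: The retract is homotopy-initial.}
Give $L$ the structure map $\lambda\defeq r\sigma\,Fj$. From $b\sigma=\sigma\,Fb$ and the functor laws we get
\[ j\lambda=\sigma\,Fb\,Fj=\sigma\,Fj,\qquad r\sigma=rb\sigma=r\sigma\,Fj\,Fr=\lambda\,Fr. \]
So $j$ and $r$ underlie homomorphisms. Any witnesses will do. Precomposition with $j$ makes $L$ weakly initial. For $t:\Hom(L,L)$, the map $j|t|r$ underlies an element of $H$, so~\eqref{eq:absorb} gives $j|t|rb=b$. Composing with $r$ on the left and $j$ on the right gives $|t|=\id$. By Proposition~\ref{prop:rigid}, $L$ is homotopy-initial.

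\smallskip
For (2), reverse all maps and use Lemma~\ref{lem:dual}. Associativity of $F$, the equation $d\cdot N=N\cdot d$, and the notion of a splitting are each unchanged by this reversal, so the same splitting theorem applies.
\end{proof}

In (2), we may regard $r_C\,x$ as the behaviour of $x$. Repair then preserves behaviour even when no coinduction principle is available on either carrier.

\section{Related Work}\label{sec:related}

\textbf{Proof Repair.} Configurations were introduced by Ringer et al.~\cite{ringer}. Their internal formulation, their identification with (co)algebra equivalences for polynomials, and the coinductive correctness conditions are due to Plante et al.~\cite{plante}. Like that paper, ours concerns the input to a repair tool. We do not verify its transformation of syntax.

\textbf{Induction and Initiality.} Awodey, Gambino, and Sojakova~\cite{ags} proved that induction is equivalent to homotopy-initiality for polynomial functors. The total algebra in Theorem~\ref{thm:ind} is the standard device, which they also use. Sojakova~\cite{sojakova} treated a class of higher inductive types, and Capriotti and Sattler~\cite{cs} announced the equivalence for higher inductive-inductive signatures in two-level type theory. Those results allow path constructors but require strictly positive signatures, so their scope differs from ours. Hermida and Jacobs~\cite{hj} and Ghani, Johann, and Fumex~\cite{gjf} developed induction in a fibrational, 1-categorical setting, the latter for arbitrary functors. The identity of witnesses is not an issue there.

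\textbf{Final Coalgebras.} Ahrens, Capriotti, and Spadotti~\cite{acs} constructed homotopy-final coalgebras of indexed polynomials as limits. Damato, Altenkirch, and Ljungstr\"om~\cite{damato} studied coinductive containers in Cubical Agda. Plante et al.\ prove that its native record $\mathsf M$ has a finality structure, and list its homotopy-finality as open. Theorem~\ref{thm:final} gives an affirmative answer, but we do not claim this polynomial case as new. As we recall it, Danielsson's Agda library~\cite{danielsson} already proves it for indexed containers by comparison with the limit construction, which is the idea behind Remark~\ref{rem:known}. That comparison needs a homotopy-final coalgebra in advance, and the limit construction does not carry over directly to finite powersets or bags~\cite{veltri,joram}. Gylterud, Stenholm, and Veltri~\cite{gsv} develop coalgebras of wild functors under additional coherence laws. They characterize uniqueness of homomorphisms by terminality of the identity bisimulation, a condition that already involves witnesses. The uniqueness hypotheses in Theorem~\ref{thm:final}(b)--(d) concern only functions.

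\textbf{Weak Universal Properties.} Passing from weak initiality to initiality with equalizers is Freyd's argument~\cite[Section V.6]{maclane}. Nguyen, Raptis, and Schrade~\cite[Propositions 2.2.2 and 2.3.2]{nrs} prove versions for $\infty$-categories. Our Lemma~\ref{lem:cancel} is what makes an argument of this kind work without associativity. The idea of obtaining an initial algebra in type theory by splitting a partially coherent idempotent is Shulman's~\cite{shulmanblog}, who used it to improve the impredicative encodings of Awodey, Frey, and Speight~\cite{afs}. Theorem~\ref{thm:weak} follows that strategy, with the rigidity criterion replacing the coherence calculations for the retract.

\section{Conclusion}

For every functor on indexed families, inductive configurations are exactly equivalences of homotopy-initial algebras (Theorem~\ref{thm:main}), and coinductive configurations determine unique coalgebra equivalences (Theorem~\ref{thm:comain}). Where coequalizers exist, a repair tool can ask for the ordinary $\eta$ rule alone and still obtain homotopy-finality and all four coinductive correctness conditions.

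Two questions remain. We do not know whether Theorem~\ref{thm:final} holds for every functor without coequalizers. We also do not know whether Theorem~\ref{thm:weak} holds without associativity.

\end{document}
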